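# The Cost of Changing the Noise Level in Plug-and-Play Denoising

Claude

*Autonomous unpublished manuscript*

## Abstract

An averaged denoiser trained for Gaussian noise of level $\sigma$ can be reused at the level $\tau=r\sigma$ by adjusting the step size $\eta$ of a Plug-and-Play (PnP) algorithm. In this paper, we determine by which factor the resulting mean squared error can exceed that of a retrained denoiser. We assume that training returns the optimal $t$-averaged operator and that $\eta$ is tuned optimally, and we take the worst case over priors in all dimensions. For $r\ge1$, the factor is of order $r^2$. For $r<1$ and firmly non-expansive denoisers, it is of order $r^{-2}$. For log-concave priors and $r\ge 1$, the order drops to $r^{4/3}$. It is attained by $\eta=r^{-4/3}$, whereas the customary choices $\eta=r^{-1}$ and $\eta=r^{-2}$ can both lose a factor of order $r^2$.

## 1 Introduction

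PnP algorithms [12] replace a proximal step of a splitting method by a denoiser. Hertrich, Neumayer and Steidl [6] built convolutional networks that are averaged by construction and hence suitable for such algorithms. One of their applications avoids retraining: a network learned at one noise level is applied to other levels by PnP, with a step size found by grid search. This worked well for levels between about $0.75$ and $1.5$ times the training level. Since ADMM-PnP converges for all parameters, they also proposed it for arbitrary noise levels. No bound on the resulting error was given.

Earlier, Nguyen, Bostan and Unser [8] rescaled a learned convex regularizer to change the noise level. Xu et al. [13] scale the argument of the denoiser instead, and Hauptmann et al. [5] control the regularization strength of linear denoisers. Two rules for the weight of a regularizer are customary. MAP estimation makes it proportional to the noise variance, and the theory of proximal denoising [10] makes it proportional to the standard deviation. Closest to our question is the work of Liu [7], who asks whether one regularizer can reproduce the posterior means at two noise levels and bounds the excess error from below. We are not aware of matching bounds for the loss of a trained denoiser after tuning.

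In this paper, we prove such bounds in terms of the ratio $r$ of the new noise level to the training level. We idealize training as exact risk minimization over all $t$-averaged operators, as in [2] for $t=\frac12$. Networks with non-expansive layers approximate every non-expansive map on compact sets [3], so this is the natural limit of better architectures and more data. We obtain the following orders for the worst-case ratio of the tuned PnP error to the error after retraining.

| priors | denoisers | range | order |
|---|---|---|---|
| arbitrary | $t$-averaged, $\frac12\le t<1$ | $r\ge1$ | $r^2$ |
| arbitrary | $\frac12$-averaged | $r<1$ | $r^{-2}$ |
| log-concave | $t$-averaged, $\frac12\le t<1$ | $r\ge1$ | $r^{4/3}$ |

The upper bounds hold in every dimension, with step sizes that do not depend on the prior. The priors in the lower bounds depend on $r$ and are high-dimensional.

The paper is organized as follows. Section 2 fixes the setting. In Section 3, we state the results and prove the upper bounds. Matching examples are constructed in Section 4 for log-concave priors and in Section 5 for arbitrary ones. Section 6 contains conclusions.

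## 2 Preliminaries

Throughout, $\|\cdot\|$ is the Euclidean norm, $t\in[\frac12,1)$ is fixed, and $c>0$ denotes absolute constants. A *prior* is the law of a non-constant random vector $X\in\mathbb R^d$ with finite second moment. By $\xi$ we denote a standard Gaussian vector independent of $X$.

**Averaged operators.** Let $\mathcal A_t$ be the set of operators $(1-t)I+tR$ with non-expansive $R$. The elements of $\mathcal A_{1/2}\subseteq\mathcal A_t$ are the firmly non-expansive operators, that is, the resolvents $(I+A)^{-1}$ of maximally monotone operators $A$. We have $D\in\mathcal A_t$ if and only if $(I-D)/(2t)\in\mathcal A_{1/2}$. By Kirszbraun's theorem, a firmly non-expansive map on a subset of $\mathbb R^d$ extends to one on $\mathbb R^d$. See [1] for these facts.

**PnP denoising.** For $D\in\mathcal A_t$ and data $y$, let $P_\eta(y)$ be the solution $x$ of

$$x=D\big(x+\eta(y-x)\big).\tag{1}$$

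For $\eta\in(0,2)$, the right-hand side is a contraction in $x$, and its iteration is FBS-PnP with the data term $\frac12\|x-y\|^2$. If $D=(I+A)^{-1}\in\mathcal A_{1/2}$, then $P_\eta=(I+A/\eta)^{-1}\in\mathcal A_{1/2}$ exists for all $\eta>0$. It is the limit of ADMM-PnP with parameter $1/\eta$ in the notation of [6]. Accordingly, the *admissible* step sizes are $\eta>0$ if $t=\frac12$, and $\eta\in(0,2)$ otherwise.

**Trained denoisers.** Set

$$\mathcal R_\sigma(D):=\mathbb E\|D(X+\sigma\xi)-X\|^2,\qquad \mathcal R^*_\sigma:=\min_{D\in\mathcal A_t}\mathcal R_\sigma(D).$$

A minimizer exists by the Arzelà–Ascoli theorem and Fatou's lemma. It is unique, since $\mathcal A_t$ is a convex set of continuous maps and $X+\sigma\xi$ has a positive density. We call it the *trained denoiser*. From now on, $P_\eta$ is built from the denoiser trained at level $\sigma$. The *transfer loss* at level $\tau=r\sigma$ is

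$$\Lambda:=\inf_{\eta\text{ admissible}}\ \mathcal R_\tau(P_\eta)\,/\,\mathcal R_\tau^* .$$

By rescaling the prior, we may give $\sigma$ any convenient value.

**Bayes denoisers.** The map $B_\sigma(y)=\mathbb E[X\mid X+\sigma\xi=y]$ has the smallest risk $M_\sigma$ of all estimators, and $M_\sigma$ increases with $\sigma$. This map is the gradient of a convex function and equals $I+\sigma^2\nabla\log p_\sigma$, where $p_\sigma$ is the density of $X+\sigma\xi$, see [4]. If it is non-expansive, then it is firmly non-expansive by the Baillon–Haddad theorem [1], and so it is the trained denoiser. This holds for every log-concave prior, since $p_\sigma$ is then log-concave [11].

Our examples are products of two priors, one failing for large and one for small step sizes. The next lemma provides the first factor.

**Lemma 1.**

i) For a product prior, the trained denoiser is the product of the trained denoisers of the factors. Hence $\mathcal R_\tau(P_\eta)$ and $\mathcal R^*_\tau$ are additive.

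ii) The Laplace prior with density $e^{-|x|/s}/(2s)$ satisfies $\mathcal R^*_\tau\le2s^2$, and $\mathcal R_\tau(P_\eta)\ge\tau^2/7$ for all admissible $\eta\ge\sigma^2/(s\tau)$.

*Proof.* i) Given $D\in\mathcal A_t$, average each block of its output over the other block of the noisy input. This yields a product operator in $\mathcal A_t$, and by Jensen's inequality the risk does not increase.

ii) The zero map has risk $2s^2$. Since $|p_\sigma'|\le p_\sigma/s$, the trained denoiser $B_\sigma$ moves points by at most $\sigma^2/s$. Then (1) gives $|y-P_\eta(y)|\le\sigma^2/(s\eta)\le\tau$. Thus $\mathcal R_\tau(P_\eta)\ge\tau^2\,\mathbb E(|\xi|-1)_+^2\ge\tau^2/7$. ∎

## 3 Bounds for the Transfer Loss

We begin with arbitrary priors. The pointwise comparison in the following proof is related to the analysis of normalized errors by Oymak and Hassibi [10].

**Theorem 2.** Let $r\ge1$, or let $r<1$ and $t=\frac12$.

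i) For every prior, $\mathcal R_\tau(P_{1/r})\le\max\{r^2,r^{-2}\}\,\mathcal R^*_\tau$.

ii) There is a prior with $\Lambda\ge c\max\{r^2,r^{-2}\}$.

*Proof of i).* Let $\eta=1/r$, $e=D(X+\sigma\xi)-X$ and $e'=P_\eta(X+\tau\xi)-X$. By (1),

$$e'-e=D\big(X+\sigma\xi+(1-\eta)e'\big)-D(X+\sigma\xi).$$

1\. For $r\ge1$, we get $\|e'-e\|\le(1-\eta)\|e'\|$. Hence $\|e'\|\le r\|e\|$ and

$$\mathcal R_\tau(P_{1/r})\le r^2\mathcal R^*_\sigma.\tag{2}$$

For any $\tilde D\in\mathcal A_t$, the map $y\mapsto\mathbb E\tilde D(y+\sqrt{\tau^2-\sigma^2}\,\xi)$ lies in $\mathcal A_t$, and its risk at level $\sigma$ is at most $\mathcal R_\tau(\tilde D)$. Thus $\mathcal R^*_\sigma\le\mathcal R^*_\tau$.

2\. For $r<1$, monotonicity of $D$ gives $\langle e'-e,e'\rangle\le0$. Hence $\|e'\|\le\|e\|$ and $\mathcal R_\tau(P_{1/r})\le\mathcal R^*_\sigma$. Now apply (2) with the two levels exchanged. As PnP maps are again firmly non-expansive, this yields $\mathcal R^*_\sigma\le r^{-2}\mathcal R^*_\tau$. ∎

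If the averagedness constraint is inactive during training, a different step size has a better guarantee.

**Theorem 3.** Let $r\ge1$ and $r^{-2}\le\eta\le r^{-1}$.

i) If $B_\sigma$ is non-expansive, for instance if the prior is log-concave, then

$$\mathcal R_\tau(P_\eta)\le2\big(\eta^{-1}+r^4\eta^2\big)M_\tau .$$

In particular, the choice $\eta=r^{-4/3}$ shows that $\Lambda\le4r^{4/3}$.

ii) There is a log-concave prior with $\mathcal R_\tau(P_\eta)\ge c(\eta^{-1}+r^4\eta^2)M_\tau$.

iii) There is a log-concave prior with $\Lambda\ge c\,r^{4/3}$.

*Proof of i).* Let $\sigma=1$, $D=B_1$ and $V=I-D$. We compare with the Bayes denoiser at the intermediate level $s=1/(r\eta)\in[1,r]$. With independent standard Gaussian vectors $\xi_1,\xi_2$, put

$$Y_1=X+\xi_1,\qquad Y_s=Y_1+\sqrt{s^2-1}\,\xi_2=:X+s\xi .$$

Let $e=B_s(Y_s)-X$ and $e'=P_\eta(X+r\xi)-X$. Since $D$ is firmly non-expansive and $r\eta=1/s$, equation (1) implies

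$$\big\langle \xi/s-\eta e'-V(p),\ X+e'-D(p)\big\rangle\ge0\quad\text{for all }p\in\mathbb R^d.\tag{3}$$

We have $D(Y_1)=\mathbb E[X\mid Y_1,Y_s]$, $V(Y_1)=\mathbb E[\xi_1\mid Y_1,Y_s]$ and $\mathbb E[\xi_1\mid X,Y_s]=(Y_s-X)/s^2$. Therefore,

$$\mathbb E[D(Y_1)\mid Y_s]=X+e,\qquad \mathbb E[V(Y_1)\mid Y_s]=\frac{Y_s-B_s(Y_s)}{s^2}=\frac\xi s-\frac e{s^2}.$$

Integrating (3) in $p$ against the conditional law of $Y_1$ given $Y_s$, we obtain

$$\langle e/s^2-\eta e',\,e'-e\rangle+C\ge0,\qquad C:=\operatorname{tr}\operatorname{Cov}\big(V(Y_1),D(Y_1)\mid Y_s\big).\tag{4}$$

Signal and noise are uncorrelated, and given $Y_s$ their sum is constant. So the law of total covariance gives $\mathbb E\langle Y_s-B_s(Y_s),B_s(Y_s)\rangle=M_s$, and the same holds at level $1$. Hence $\mathbb EC=M_1-M_s/s^2\le M_1$.

With $K=r^2\eta\ge1$, inequality (4) can be rewritten as

$$\big\|e'-\tfrac{K+1}2e\big\|^2\le\big(\tfrac{K-1}2\big)^2\|e\|^2+C/\eta .$$

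The triangle inequality in $L^2$ now yields $\mathcal R_r(P_\eta)^{1/2}\le K M_s^{1/2}+(M_1/\eta)^{1/2}$. The claim follows from $M_1\le M_s\le M_r$. ∎

The remaining parts of both theorems are proved in Sections 4 and 5.

**Remark 4.** In [6], grid search gave $\eta=0.93,\,0.72,\,0.58$ for $r=1.02,\,1.275,\,1.53$. The rule $\eta=r^{-4/3}$ gives $0.97,\,0.72,\,0.57$. We record this agreement only as an observation, since Theorem 3 does not cover those experiments.

## 4 Lower Bounds for Log-Concave Priors

For small $\eta$, the PnP output is drawn towards the mode of $p_\sigma$. That modes misrepresent a distribution is a familiar objection to MAP estimation [9]. We amplify this effect by stretching a skewed product distribution in one direction, which separates mode and mean while adding little variance.

**Lemma 5.** There is an absolute constant $\delta\in(0,\frac12)$ with the following property. For $\sigma=1$, $r\ge1$ and $0<\eta_0\le\delta/r$, there is a log-concave prior on $\mathbb R^N$, $N=\lceil1/\eta_0\rceil$, such that

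$$\mathcal R^*_r\le4N\qquad\text{and}\qquad\mathcal R_r(P_\eta)\ge cN/\eta_0\quad\text{for all }\eta\le\eta_0 .$$

*Proof.* 1. Let $g,g'$ be independent standard normal variables, with density $\varphi$ and distribution function $\Phi$. Then $|g|+g'$ has mean $\bar w=\sqrt{2/\pi}$ and density $e^{-f}$, where

$$f(w)=w^2/4-\log\Phi(w/\sqrt2)+\text{const},\qquad f''\ge\tfrac12 .$$

We have $f'(0)<0$. Further, $f'(\bar w)>0$, because $\varphi(u)/\Phi(u)<\frac12<u$ at $u=1/\sqrt\pi$. So the minimizer $w_0$ of $f$ satisfies $\Delta:=\bar w-w_0\in(0,1)$. Set $\delta=\Delta/22$ and $\kappa^2=\delta/\eta_0$, so that $r\le\kappa^2\le N$.

Let $\mathbf 1\in\mathbb R^N$ be the all-ones vector, $T=I+(\kappa-1)\mathbf 1\mathbf 1^{\mathrm T}/N$, and

$$X=T|G|+(T^2-I)^{1/2}G',$$

where $G,G'$ are independent standard Gaussian vectors and $|G|$ is taken entrywise. This prior is log-concave. Since $\operatorname{Cov}X\preceq2T^2$, a constant denoiser shows $\mathcal R^*_r\le2(N+\kappa^2)\le4N$.

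2\. The vector $X+\xi$ has the law of $T(|G|+G')$. Hence the trained denoiser satisfies $p-D(p)=T^{-1}f'(T^{-1}p)$, with $f'$ applied entrywise, and it fixes $p_0=\kappa w_0\mathbf 1$.

Let $x=P_\eta(y)$, $p=x+\eta(y-x)$ and $w=T^{-1}(p-p_0)$. By (1), we have $p-D(p)=\frac\eta{1-\eta}(y-p)$. Strong convexity of $f$ and $\eta\le\frac12$ give

$$\tfrac12\|w\|^2\le\tfrac\eta{1-\eta}\langle y-p,p-p_0\rangle\le\tfrac\eta{1-\eta}\langle y-p_0,Tw\rangle\le2\eta\|T(y-p_0)\|\,\|w\| .$$

Consequently, $\|x-p_0\|\le\|p-p_0\|\le4\eta\kappa\|T(y-p_0)\|$.

3\. For $y=X+r\xi$, the vector $y-p_0$ has mean $\kappa\Delta\mathbf 1$ and covariance at most $2T^2+r^2I$. Thus

$$\mathbb E\|T(y-p_0)\|^2\le\kappa^4N+2(N+\kappa^4)+r^2(N+\kappa^2)\le7\kappa^4N .$$

As $\eta\kappa^2\le\delta$, the $L^2$ distance of $x$ from $p_0$ is at most $11\delta\kappa\sqrt N=\frac12\Delta\kappa\sqrt N$. That of $X$ from $p_0$ is at least $\|\mathbb EX-p_0\|=\Delta\kappa\sqrt N$. Hence $\mathcal R_r(P_\eta)\ge\Delta^2\kappa^2N/4$. ∎

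*Proof of Theorem 3 ii) and iii).* Let $\sigma=1$, and recall that $\mathcal R_r^*=M_r$ for log-concave priors.

ii) By Lemma 1, the Laplace prior with $s=1/(r\eta)$ gives a ratio of at least $r^4\eta^2/14$. If $\eta>\delta/r$, this suffices, since then $r^4\eta^2\ge\delta^3/\eta$. Otherwise, Lemma 5 with $\eta_0=\eta$ gives a ratio of at least $c/\eta$, and we take the worse of the two priors.

iii) For $r<\delta^{-3}$, we use $\Lambda\ge1$. Otherwise, take the product of the prior from Lemma 5 for $\eta_0=r^{-4/3}$ with $\lceil r^{2/3}\rceil$ Laplace priors of scale $r^{1/3}$. Then $\mathcal R_r^*\le12r^{4/3}$. The first factor has PnP risk at least $cr^{8/3}$ for $\eta\le\eta_0$. The Laplace factors have total PnP risk at least $r^{8/3}/7$ for $\eta\ge\eta_0$. ∎

## 5 Lower Bounds for Arbitrary Priors

By Theorem 3, a loss of order $r^2$ for large $r$ requires the averagedness constraint to be active. So we must control the solution of a constrained training problem. We first reduce this to a finite-dimensional design problem.

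### 5.1 Prescribing the Trained Denoiser

We number the coordinates of $x\in\mathbb R^{1+k}$ as $x^{(0)},\dots,x^{(k)}$. A *configuration* is a finite family of pairs $(x_j,v_j)$ in $\mathbb R^{1+k}\times\mathbb R^{1+k}$ with $x_j^{(0)},v_j^{(0)}\ge0$ such that

$$y_j:=x_j+v_j=(\rho_j,z_j)\ \text{ has }\rho_j\ge2,\qquad c_{i,j}:=\langle v_i-v_j,x_i-x_j\rangle\ge0 .$$

Let $\sigma^2=2t$. Given weights $q_j>0$, we define a prior $\mu_N$ on $\mathbb R^N\times\mathbb R^k$. Choose $j$ with probability proportional to $q_j$ and set

$$X=\Big(\sqrt{\rho_j^2-\sigma^2}\;G,\ \sqrt N z_j\Big),\qquad G\sim\mathcal N(0,I_N).$$

Write the trained denoiser as $I-\sigma^2U_N$ with $U_N\in\mathcal A_{1/2}$. By uniqueness, $U_N$ commutes with all orthogonal maps of the first block. For a unit vector $\theta\in\mathbb R^N$, put $E_\theta(\rho,z)=\sqrt N(\rho\theta,z)$. The range of $E_\theta$ is the fixed space of such an orthogonal map, so it is invariant under $U_N$. Hence

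$$U_N\circ E_\theta=E_\theta\circ u_N$$

for a firmly non-expansive map $u_N$ on $\mathbb R^{1+k}$ that does not depend on $\theta$. Solving (1) within this subspace, we find $P_\eta(E_\theta y)=E_\theta x$, where

$$\sigma^2u_N(p)=\eta(y-x),\qquad p=x+\eta(y-x).\tag{5}$$

The next proposition certifies that $u_N$ nearly interpolates the configuration. Its proof is given in the appendix.

**Proposition 6.** Let $v_j^*=(1/\rho_j,0)$ and $w_j=x_j-v_j$. Let the multipliers $\pi_{ij}=\pi_{ji}\ge0$ vanish unless $c_{i,j}=0$, and define the *imbalances*

$$g_j:=2q_j(v_j-v_j^*)-\sum_i\pi_{ij}(w_j-w_i).$$

Then

$$\limsup_{N\to\infty}\sum_jq_j\|u_N(y_j)-v_j\|^2\le\sum_j\|g_j\|^2/q_j .$$

Both examples are built from *chains*. Let $a=49/64$, choose $b_0<\dots<b_n$, and put $\beta_j=b_j-b_{j-1}$. For $j=0,\dots,n$, set

$$\big(\rho_j,v_j^{(0)}\big)=\begin{cases}(2,\frac38)&j\text{ even},\\(8,\frac14)&j\text{ odd},\end{cases}\qquad v_j^{(1)}=b_j,\qquad x_j^{(1)}-x_{j-1}^{(1)}=\frac a{\beta_j}\quad(j\ge1).$$

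All further coordinates are zero. For $i\ne j$, coordinate $0$ contributes at least $-a$ to $c_{i,j}$ and coordinate $1$ at least $a$, with equality for neighbors. So a chain is a configuration with $c_{j-1,j}=0$.

Give the pair $(j-1,j)$ a multiplier $\pi_j>0$, put $\pi_0=\pi_{n+1}=0$, and choose the weights

$$q_j=25(\pi_j+\pi_{j+1}).$$

In coordinate $0$, we have $v_j-v_j^*=\mp\frac18$ and $w_j-w_{j\pm1}=\mp\frac{25}4$, with negative signs for even $j$. Thus $g_j^{(0)}=0$. With $\omega_j=a/\beta_j-\beta_j$, all imbalances therefore vanish if

$$50(\pi_j+\pi_{j+1})b_j=\pi_j\omega_j-\pi_{j+1}\omega_{j+1},\qquad j=0,\dots,n.\tag{6}$$

### 5.2 Larger Noise Levels

In a chain, the trained denoiser accepts the bias $b_j$ in one direction in order to shrink neighboring components differently. We choose a long chain, along which this bias is nearly constant over large distances. PnP then multiplies it by about $1/\eta$.

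*Proof of Theorem 2 ii) for $r\ge1$.*

1\. *The prior.* Let $k=1$, $\beta=\sqrt{a/(25n+1)}$ and

$$b_j=\beta\big(j-\tfrac n2\big),\qquad x^{(1)}_j=(25n+1)b_j,\qquad\pi_j=\frac{2^{-n}}{25}\binom{n-1}{j-1}.$$

Then $\omega_j=25n\beta$ and $\pi_j-\pi_{j+1}=(\pi_j+\pi_{j+1})(2j-n)/n$, so (6) holds. Further, $z_j=(25n+2)b_j$, and the weights $q_j=2^{-n}\binom nj$ are binomial.

As $n\to\infty$, the law of $b_j$ tends to a centered normal law with standard deviation $7/80$. Fix $n>15000r$ so large that the indices with $b_j\ge\frac1{20}$ have probability at least $\frac14$ and some index $i$ has $b_i\in[\frac1{40},\frac1{25}]$. By Proposition 6, we have $\|u_N(y_i)-v_i\|\le10^{-3}$ for large $N$.

2\. *Small step sizes.* Let $\eta\le1/r$ and condition on an index $j$ with $b_j\ge\frac1{20}$. Write $X+\tau\xi=E_\theta y$ with $y^{(0)}\ge0$. Since $\tau<\sqrt2\,r$, for large $N$ the event

$$\|\tau\xi\|\le\tfrac32r\sqrt N,\qquad y^{(0)}\le8+\tfrac32r,\qquad|y^{(1)}-z_j|\le10^{-3}$$

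has probability at least $\frac12$.

Suppose that on this event the PnP error is at most $r\sqrt N/100$. Then $\|y-x\|\le2r$ and $y^{(1)}-x^{(1)}\le0.011r$. By (5) and $\sigma\ge1$,

$$\|u_N(p)\|\le2,\qquad u_N(p)^{(1)}\le0.011,\qquad\|p-y\|\le2r .$$

Moreover, $u_N(y_i)^{(1)}\ge0.024$ and $z_j-z_i\ge n/4$. Estimating the two coordinates separately, we get

$$\langle u_N(p)-u_N(y_i),p-y_i\rangle\le3\cdot12r-\tfrac1{100}\big(\tfrac n4-3r\big)<0 .$$

This contradicts the monotonicity of $u_N$. Hence $\mathcal R_\tau(P_\eta)\ge r^2N/80000$ for all $\eta\le1/r$.

3\. *Conclusion.* The orthogonal projection onto the last coordinate shows that $\mu_N$ has $\mathcal R_\tau^*\le64N+\tau^2$. Take the product of $\mu_N$ with $N$ Laplace priors of scale $\sigma$. By Lemma 1, these add at most $4N$ to $\mathcal R^*_\tau$, and they have PnP risk at least $r^2N/7$ for $\eta\ge1/r$. For $N\ge\tau^2$, we obtain $\Lambda\ge cr^2$. ∎

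### 5.3 Smaller Noise Levels

Now we use components of small probability to create a steep barrier between a likely signal and its estimate. The PnP output cannot cross this barrier unless $\eta$ is very large.

*Proof of Theorem 2 ii) for $r<1$.* Here $t=\frac12$ and $\sigma=1$, and we take $k=2$.

1\. *A chain with a large final value.* Let $\varepsilon=\sqrt{a/309}$, $b_0=-2\varepsilon$, $b_1=\varepsilon$ and $x_0^{(1)}=\varepsilon$. Then $z_0=(-\varepsilon,0)$ and $\omega_1=100b_1=-50b_0$. Define $\beta_j>0$ recursively by

$$\omega_j=100b_j\quad(2\le j<n),\qquad\omega_n=50b_n .$$

Each equation has a unique solution, since its left side decreases from $+\infty$ to $-\infty$ in $\beta_j$ and its right side increases. Condition (6) holds for $j=0$ and $j=n$. For the other indices, it holds if we set $\pi_1=1$ and

$$\pi_{j+1}=\frac{50b_j}{\omega_{j+1}+50b_j}\,\pi_j\le\frac{\pi_j}2 .$$

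In particular, $q_0\ge\frac14\sum_jq_j$.

The recursion $\omega_j=100b_j$ produces an unbounded sequence $b_j$, since otherwise $\beta_j\to0$ and $\omega_j\to\infty$. So we can fix an odd $n$ for which $h:=b_n/22$ satisfies

$$(h-1)\varepsilon/2\ge20r^{-3}+3.\tag{7}$$

2\. *The barrier.* We add three pairs with indices $n+1,n+2,n+3$, together with their mirror images under the sign change of coordinate $2$. All six have $\rho_j=\rho_*$ and $v_j^{(0)}=1/\rho_*$, where $\rho_*\in(7,8)$ solves $\rho_*-2/\rho_*=\frac{15}2$. Thus $v_j-v_j^*$ and $w_j-w_n$ vanish in coordinate $0$. In that coordinate, $v_j-v_n$ and $x_j-x_n$ both equal $\gamma:=1/\rho_*-\frac14$.

Let $L=x_n^{(1)}$, let $S$ be large, and put $\zeta=4h^2/(L+2S)\le1$. Coordinates $1$ and $2$ are defined as follows.

| $j$ | $v_j$ | $x_j$ |
|---|---|---|
| $n$ | $(22h,\,0)$ | $(L,\,0)$ |
| $n+1$ | $(2h,\,5h)$ | $(L+5S,\ 20S-\gamma^2/(5h))$ |
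| $n+2$ | $(-h,\,2h)$ | $x_{n+1}+(-3S,\,3S)$ |
| $n+3$ | $(-h+\zeta,\,0)$ | $x_{n+2}-(L+2S,\,2h)$ |

Note that $x_{n+3}^{(1)}=0$. Direct computation gives

$$c_{n,n+1}=c_{n+1,n+2}=c_{n+2,n+3}=0,\qquad c_{n,n+2}=\tfrac35\gamma^2,$$

$$c_{n+1,n+3}=3hL+10h^2-\zeta(L+5S)\ge3hL .$$

For $j<n$ and $S\to\infty$, we have

$$c_{j,n+1}=5S(b_n-b_j)+O(1),\qquad c_{j,n+2}=2S(b_n-b_j)+O(1),$$

and both are positive for large $S$. For $j\le n$, we use $x_j^{(1)}\ge\varepsilon$ and (7) to get

$$c_{j,n+3}\ge(h-\zeta+b_j)x_j^{(1)}-2>0.$$

Finally, the entries in coordinate $2$ are nonnegative, so mirroring one of two pairs cannot decrease $c_{i,j}$. Hence we have a configuration.

3\. *Weights for the barrier.* Let $d_l=w_{n+l}-w_{n+l-1}$, regarded as a vector in coordinates $1$ and $2$. Then $d_3$ is a positive multiple of $v_{n+3}$, and both point in the direction $(-1,0)$. As $S\to\infty$, the directions of $d_2$ and $d_1$ tend to those of

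$$(-1,1)=\tfrac12(-1,2)+\tfrac12(-1,0),\qquad(1,4)=\tfrac57(2,5)+\tfrac37(-1,1).$$

So we can fix $S$ such that, for $l=1,2$, the vector $d_l$ is a positive combination of $v_{n+l}$ and $d_{l+1}$. Going backwards from $l=3$, we find $q_{n+l}>0$ and $\pi'_l>0$ such that, in these two coordinates,

$$2q_{n+l}v_{n+l}=\pi_l'd_l-\pi'_{l+1}d_{l+1},\qquad \pi_4':=0 .$$

Assign $\pi_l'$ to the pair $(n+l-1,n+l)$, and use the same numbers for the mirror images. Then multiply all new weights and multipliers by $\vartheta>0$. The only nonzero imbalance is $g_n=O(\vartheta)$. For the six new indices, Proposition 6 gives

$$\limsup_{N\to\infty}\|u_N(y_j)-v_j\|^2=O(\vartheta).\tag{8}$$

4\. *Step sizes $\eta\le r^{-3}$.* For small $\vartheta$, the index $0$ has probability at least $\frac15$. Condition on it and write $X+r\xi=E_\theta y$. For large $N$, the event $\|X\|\le1.9\sqrt N$, $\|r\xi\|\le\sqrt N$ has probability at least $\frac12$.

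Suppose that on this event the PnP error is at most $\varepsilon\sqrt N/2$. Then $x$ from (5) and $v=\eta(y-x)$ satisfy

$$\|x\|\le2,\qquad x^{(1)}\le-\varepsilon/2,\qquad\|v\|\le2r^{-3}.\tag{9}$$

Consider the average of $\langle v-v_j,x-x_j\rangle$ over the index $n+3$ and its mirror image. These two have the same $v_j$, and their $x_j$ have the mean $\bar x=(\rho_*-1/\rho_*,0,0)$. By (7) and (9), the average equals

$$\langle v-v_{n+3},x-\bar x\rangle\le20r^{-3}+2-(h-1)\varepsilon/2\le-1 .$$

On the other hand, $v=u_N(x+v)$, so firm non-expansiveness gives

$$\big\langle v-u_N(y_j),\,x-(y_j-u_N(y_j))\big\rangle\ge0$$

for both indices. The pairs $(x,v)$ in (9) form a bounded set, and the configuration does not depend on $\vartheta$ or $N$. By (8), the last two inequalities therefore contradict each other if we first choose $\vartheta$ small and then $N$ large. Hence $\mathcal R_r(P_\eta)\ge\varepsilon^2N/40$ for all $\eta\le r^{-3}$.

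5\. *Conclusion.* The identity map shows that $\mu_N$ has $\mathcal R_r^*\le r^2(N+2)$. Take the product of $\mu_N$ with $\lceil N/r^2\rceil$ Laplace priors of scale $r^2$. By Lemma 1, these add at most $4r^2N$ to $\mathcal R^*_r$, and they have PnP risk at least $N/7$ for $\eta\ge r^{-3}$. Thus $\Lambda\ge cr^{-2}$. ∎

## 6 Conclusions

We determined the order of the worst-case loss when an optimally trained averaged denoiser is moved to another noise level by PnP. For arbitrary priors, it is quadratic in the ratio of the levels, and tuning improves on the guarantee for $\eta=\sigma/\tau$ only by a constant factor. For smaller noise levels, we proved this for firmly non-expansive denoisers. Since training is exact in our examples, this loss does not come from a restrictive architecture or from too little data. For log-concave priors and larger noise levels, the sharp exponent is $4/3$.

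The constants in our lower bounds are small, so they say little about ratios close to one, such as those tested in [6]. Moreover, they concern the fixed point (1) with a step size that does not depend on the observation. They do not cover rescaling the argument of the denoiser [13] or an oracle image computed from the data [6]. For log-concave priors and $r<1$, the order of the loss remains open.

## Appendix A: Proof of Proposition 6

We compare $U_N$ with an extension of the configuration. Firmly non-expansive operators are also constructed from finitely many values in [2].

1\. *Reduction of the risk.* Conditional on the index $j$, write $Y=X+\sigma\xi=(Y',Y'')$ and $\xi=(\xi',\xi'')$. Then $Y'\sim\mathcal N(0,\rho_j^2I_N)$ and

$$H:=\mathbb E[\xi/\sigma\mid j,Y]=\big(Y'/\rho_j^2,\ \xi''/\sigma\big).$$

For $U\in\mathcal A_{1/2}$, we have

$$\mathcal R_\sigma(I-\sigma^2U)=\sigma^4\,\mathbb E\|U(Y)-H\|^2+\sigma^4\,\mathbb E\|H-\xi/\sigma\|^2 .$$

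Hence $U_N$ minimizes $\mathbb E\|U(Y)-H\|^2$ over $\mathcal A_{1/2}$.

Let $\theta=Y'/\|Y'\|$. Since $\|Y'\|/\sqrt N\to\rho_j$ in $L^2$ and $k$ is fixed, both $Y-E_\theta y_j$ and $H-E_\theta v_j^*$ have $L^2$ norm $o(\sqrt N)$. As $U$ is non-expansive, it follows that

$$\big(\mathbb E\|U(Y)-H\|^2\big)^{1/2}=\big(\mathbb E\|U(E_\theta y_j)-E_\theta v_j^*\|^2\big)^{1/2}+o(\sqrt N),\tag{10}$$

uniformly in $U\in\mathcal A_{1/2}$. Here the expectations include the random index $j$.

2\. *A competitor.* For unit vectors $\theta,\theta'$ and all $i,j$, we have

$$\tfrac1N\langle E_\theta v_i-E_{\theta'}v_j,\ E_\theta x_i-E_{\theta'}x_j\rangle=c_{i,j}+\big(1-\langle\theta,\theta'\rangle\big)\big(v_i^{(0)}x_j^{(0)}+v_j^{(0)}x_i^{(0)}\big)\ge0 .$$

Thus $E_\theta y_j\mapsto E_\theta v_j$ is well defined and firmly non-expansive, and it extends to an element of $\mathcal A_{1/2}$. Applying (10) to this extension and to $U_N$, we obtain

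$$\sum_jq_j\|u_N(y_j)-v_j^*\|^2\le\sum_jq_j\|v_j-v_j^*\|^2+o(1).\tag{11}$$

3\. *The multipliers.* Let $e_j=u_N(y_j)-v_j$. Since $u_N$ is firmly non-expansive,

$$0\le c_{i,j}+\langle e_j-e_i,w_j-w_i\rangle-\|e_j-e_i\|^2 .$$

In particular, $\pi_{ij}\langle e_j-e_i,w_j-w_i\rangle\ge0$ for all $i,j$. Expanding (11) and inserting the definition of $g_j$ gives

$$\sum_jq_j\|e_j\|^2+\sum_j\langle g_j,e_j\rangle+\frac12\sum_{i,j}\pi_{ij}\langle w_j-w_i,e_j-e_i\rangle\le o(1).$$

We drop the last sum and apply the Cauchy–Schwarz inequality to get

$$\sum_jq_j\|e_j\|^2\le\Big(\sum_j\|g_j\|^2/q_j\Big)^{1/2}\Big(\sum_jq_j\|e_j\|^2\Big)^{1/2}+o(1).$$

This proves the claim. ∎
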